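# The best correction matrix in a parallel prediction-correction method: exact asymptotic factor and superlinear convergence at regular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel descent-like prediction-correction method (PDPCM) of Sun and Liu for three-block monotone variational inequalities contains a relaxation factor $\gamma\in(0,2)$ and an arbitrary symmetric positive definite matrix $H$. We determine how fast the method can be made by the choice of $H$ alone, assuming that the solution is unique and that the prediction residual has a nonsingular derivative there. The infimum over $H$ of the worst-case asymptotic convergence factor is exactly $\max\{0,\,1-\gamma,\,\gamma\kappa-1\}$, where $\kappa\in(0,1]$ is an explicit generalized eigenvalue. If $1<\gamma<1/\kappa$, one fixed $H$ makes the unmodified method converge R-superlinearly from every starting point; one value of $\gamma$ may have to be excluded when there is a single coupling constraint. For affine problems on polyhedra, this is impossible outside that interval. The matrix is built from the derivative at the solution, and the results are asymptotic.

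**Keywords:** variational inequalities, prediction-correction method, metric selection, superlinear convergence, real-rooted polynomials.

## 1. Introduction

Let $X\subseteq R^{n_1}$, $Y\subseteq R^{n_2}$, $Z\subseteq R^{n_3}$ be nonempty closed convex sets, let $f,g,h$ be monotone mappings on the three spaces, and couple the blocks by $m$ equations $Ax+By+Cz=b$. Write
$$u=(x,y,z),\quad F(u)=(f(x),g(y),h(z)),\quad E=(A\ B\ C),\quad \Omega=X\times Y\times Z.$$
With a multiplier $\lambda$ and $w=(u,\lambda)$, the problem VI$(W,Q)$ asks for $w^*\in W=\Omega\times R^m$ such that
$$(w-w^*)^TQ(w^*)\ge0\quad\forall w\in W,\qquad Q(w)=\begin{pmatrix}F(u)-E^T\lambda\\ Eu-b\end{pmatrix}.\tag{1}$$

Building on He's parallel splitting method [8], Sun and Liu [14] proposed the PDPCM for (1). It uses positive parameters with
$$r\ge\sqrt3\beta\|A^TA\|,\qquad s\ge\sqrt3\beta\|B^TB\|,\qquad t\ge\sqrt3\beta\|C^TC\|,\tag{2}$$
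and the matrices
$$R=\operatorname{diag}(rI_{n_1},sI_{n_2},tI_{n_3}),\qquad P=\begin{pmatrix}R&E^T\\0&I_m/\beta\end{pmatrix}.$$
The predictor $\tilde w=(\tilde u,\tilde\lambda)\in W$ of a point $w$ is defined by
$$(u'-\tilde u)^T\{F(\tilde u)-E^T\lambda+R(\tilde u-u)\}\ge0\quad\forall u'\in\Omega,\qquad \tilde\lambda=\lambda-\beta(E\tilde u-b).\tag{3}$$
The inequality splits into three independent subproblems. The correction is
$$w^{k+1}=w^k-\alpha_kH^{-1}P(w^k-\tilde w^k),\qquad \alpha_k=\gamma\,\frac{(w^k-\tilde w^k)^TP(w^k-\tilde w^k)}{\|H^{-1}P(w^k-\tilde w^k)\|_H^2},\tag{4}$$
where $\gamma\in(0,2)$. Convergence and an ergodic sublinear rate are proved in [14] for every symmetric positive definite $H$, and the choice of $H$ is not discussed. We ask what the best $H$ achieves.

Steps of the form (4) go back to the projection methods of He [7] and of Solodov and Tseng [12]. Linear convergence under error bounds is known from [12] and, in frameworks with a nonsymmetric predictor and a free metric, from Latafat and Patrinos [10] and Giselsson [5]. He and Yuan [9] parametrize the admissible metrics for a constant step, and Giselsson and Boyd [6] choose the metric of Douglas-Rachford splitting to optimize a linear rate bound. These bounds depend on the conditioning of the problem. Superlinear convergence has been obtained by adding Newton or quasi-Newton steps [11, 15].

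The situation is similar for the closely related minimal residual iteration for linear systems. Its standard bounds [2, 13] deteriorate as the skew part of the matrix grows, whichever symmetric preconditioner is used. Embree [3] showed how strongly its actual behaviour can depend on the starting point.

In this paper we answer the question for problems with a regular solution, in the sense of Section 2. The best asymptotic factor, as an infimum over $H$, is
$$\max\{0,\ 1-\gamma,\ \gamma\kappa-1\},$$
with $\kappa$ defined in (7). For $\gamma\le1$ it depends neither on the problem nor on $r,s,t,\beta$. For $1<\gamma<1/\kappa$, with at most one exception when $m=1$, a fixed $H$ gives R-superlinear convergence from every starting point. To our knowledge, neither the exact optimum nor superlinear convergence of this kind was known for corrections of the form (4).

This is not Newton's method in disguise, since the derivative of the residual $P(w-\tilde w)$ is never symmetric (Lemma 1) and so cannot equal $H$. We choose $H$ so that the preconditioned derivative is a single Jordan block. Such blocks are familiar from spectral optimization [1], but (4) is nonlinear even on linear problems, so its rate cannot be read from a spectrum. We use Laguerre's inequality for real-rooted polynomials to show that all trajectories of the linearized problem align with one plane. On that plane the step (4) can be made to approach the reciprocal of the eigenvalue.

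Section 2 gives the assumptions and basic properties. Section 3 constructs the matrices, Section 4 proves the rate theorems, and Section 5 concludes.

## 2. Preliminaries

All of $n_1,n_2,n_3,m$ are positive, so $d=n_1+n_2+n_3+m\ge4$. Condition (2) gives
$$\beta ER^{-1}E^T\preceq\sqrt3\,I_m.\tag{5}$$
A Schur complement then shows that $P+P^T$ is positive definite, and hence so is $S=\frac12(P^{-1}+P^{-T})$. Define
$$q(w)=P(w-\tilde w),\qquad \alpha(v)=\gamma\,\frac{v^TSv}{v^TH^{-1}v}\quad(v\ne0).$$
With $q^k=q(w^k)$, the correction (4) reads $w^{k+1}=w^k-\alpha(q^k)H^{-1}q^k$. The function $\alpha$ lies between two positive constants, and scaling $H$ does not change the iteration. If $q^k=0$, the sequence is continued as a constant.

**Assumption**

(A1) VI$(W,Q)$ has exactly one solution $w^*$.

(A2) The mappings $f,g,h$ are continuous and monotone.

(A3) The map $q$ is differentiable at $w^*$, and $G=q'(w^*)$ is nonsingular.

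These assumptions, condition (2) and $\gamma\in(0,2)$ are in force throughout. The map $q$ is continuous, and its only zero is $w^*$. We measure the quality of $H$ by
$$\rho(H)=\sup_{w^0\in R^d}\ \limsup_{k\to\infty}\|w^k-w^*\|^{1/k}.\tag{6}$$
Thus $\rho(H)=0$ means R-superlinear convergence from every starting point. We also put
$$\Gamma=G^{-1},\qquad K=\frac{\Gamma-\Gamma^T}2,\qquad \Phi=\frac{\Gamma+\Gamma^T}2-\gamma S,\qquad \kappa=\min_{v\ne0}\frac{v^TSv}{v^T\Gamma v}.\tag{7}$$
The next lemma shows in particular that $\kappa\in(0,1]$.

**Lemma 1.**

(i) $(w-w^*)^Tq(w)\ge q(w)^TSq(w)$ for all $w$.

(ii) $v^T\Gamma v\ge v^TSv$ for all $v$, with equality for some $v\neq0$.

(iii) $\operatorname{rank}K\ge2m$.

**Proof.** By (3), $\tilde u$ depends on $w$ only through $a=Ru+E^T\lambda$. Let $\Delta$ denote the difference between the values at $w$ and at $w^*$. Then
$$q(w)=(\Delta a-R\Delta\tilde u-E^T\Delta\tilde\lambda,\ E\Delta\tilde u),\qquad \Delta w=\Delta\tilde w+P^{-1}q(w),$$
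and therefore
$$\Delta w^Tq(w)=q(w)^TSq(w)+\Delta\tilde u^T(\Delta a-R\Delta\tilde u).\tag{8}$$
The last term is nonnegative by (3) and monotonicity, and it vanishes when $\Delta a=0$. This proves (i), and (ii) follows by linearizing at $w^*$.

For a direction $e=(u,\lambda)$, let $\hat u$ be the derivative of $\tilde u$ at $w^*$ along $e$. Then
$$Ge=(R(u-\hat u)+\beta E^TE\hat u,\ E\hat u).$$
For $e_\mu=(-R^{-1}E^T\mu,\mu)$ we have $\hat u=0$ and $Ge_\mu=(-E^T\mu,0)$. Hence, for every $e$,
$$e_\mu^T(G-G^T)e=\mu^T(2I-\beta ER^{-1}E^T)E\hat u.$$
The middle matrix is nonsingular by (5). The map $e\mapsto E\hat u$ is onto $R^m$ because $G$ is nonsingular. So the $m$-dimensional space $\{e_\mu\}$ is isotropic for the skew form $G-G^T$ and meets its kernel only at zero. This forces $\operatorname{rank}(G-G^T)\ge2m$. Since $G-G^T=-2G^TKG$, (iii) follows. ∎

**Remark 1.** Assumption (A3) holds under the usual nondegeneracy conditions. Let $F$ be differentiable at $u^*$, with derivative $F'$. If $u^*$ is interior to $\Omega$ and $Q'(w^*)$ is nonsingular, then
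$$\Gamma=P^{-1}+Q'(w^*)^{-1}.\tag{9}$$
Suppose instead that $\Omega$ is polyhedral and that $E^T\lambda^*-F(u^*)$ lies in the relative interior of the normal cone at $u^*$. Then nearby predictors lie in the smallest face containing $u^*$. If the columns of $D$ are a basis of its directions, (A3) holds whenever
$$\begin{pmatrix}D^TF'D&-D^TE^T\\ ED&0\end{pmatrix}$$
is nonsingular. In this case (8) shows that $\kappa<1$ exactly when $D^T(F'+F'^T)D\ne0$. In particular, $\kappa=1$ for nondegenerate linear programs.

The convergence statement below is from [14]. We include its proof because we need the exact identity.

**Theorem 1.** For every $H$ and $w^0$, the errors $e^k=w^k-w^*$ tend to zero. As long as $e^k\ne0$,
$$\|e^{k+1}\|_H^2=\|e^k\|_H^2-\omega_k(2-\omega_k)\frac{((e^k)^Tq^k)^2}{(q^k)^TH^{-1}q^k},\qquad \omega_k=\gamma\frac{(q^k)^TSq^k}{(e^k)^Tq^k}\in(0,\gamma].\tag{10}$$

**Proof.** Expanding the square gives the identity, and Lemma 1(i) gives the range of $\omega_k$. The subtracted term is at least $(2-\gamma)\alpha(q^k)(q^k)^TSq^k$. Thus $\{w^k\}$ is bounded and $q^k\to0$, so every cluster point equals $w^*$. ∎

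## 3. Construction of the correction matrix

In the variable $v=G(w-w^*)$, the first-order model of the PDPCM is
$$T(v)=v-\alpha(v)GH^{-1}v,\qquad T(0)=0.\tag{11}$$
This map is Lipschitz continuous and satisfies $T(cv)=cT(v)$ for real $c$. By the *factor* of a sequence $\{p^k\}$ we mean $\limsup\|p^k\|^{1/k}$.

Call a basis $v_1,v_2,\dots$ of a subspace a *chain* if
$$v_i^T\Gamma v_i=1,\qquad v_i^T\Gamma v_j=0\ \ (i>j),\qquad v_i^T\Gamma v_{i+1}\ne0.$$
Chains come from the classical Gram-Schmidt process for a nonsymmetric form.

**The chain construction**

Step 0. Set $\mathcal V_1=R^d$.

Step 1. For $i=1,\dots,d$, choose $v_i\in\mathcal V_i$ with $v_i^T\Gamma v_i=1$ and, if $i>1$, with $v_{i-1}^T\Gamma v_i\ne0$. Set $\mathcal V_{i+1}=\{p\in\mathcal V_i:p^T\Gamma v_i=0\}$.

Step 2. Set $V=(v_1,\dots,v_d)$ and $H=VV^T$.

The following lemma shows that Step 1 can be carried out, with almost complete freedom in the first two vectors. A *pair* is any $(v_1,v_2)$ with $v_1^T\Gamma v_1=v_2^T\Gamma v_2=1$ and $v_2^T\Gamma v_1=0$.

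**Lemma 2.** Let $\mathcal V$ be a subspace on which the form $p^TKp'$ is not zero. For nonzero $v\in\mathcal V$, put $\mathcal V_v=\{p\in\mathcal V:p^T\Gamma v=0\}$.

(i) If $\dim\mathcal V\ge3$, the form is nonzero on $\mathcal V_v$ for all $v$ outside a subspace of dimension at most two.

(ii) The vectors that begin a chain of $\mathcal V$, after positive scaling, are dense in $\mathcal V$.

(iii) The pairs that begin a chain of $R^d$ are dense among all pairs.

**Proof.** (i) Suppose that the form vanishes on the kernel of a nonzero functional $\ell$ on $\mathcal V$. Then it equals $\ell(p)\ell'(p')-\ell'(p)\ell(p')$ for some $\ell'$ linearly independent of $\ell$. The functionals $p\mapsto p^TKp'$, $p'\in\mathcal V$, then form a two-dimensional space. This space contains $\ell$ and is determined by the form alone. The map sending $v$ to the functional $p\mapsto p^T\Gamma v$ is injective, which proves (i).

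(ii) We use induction on the dimension. Note that $\mathcal V=\operatorname{span}\{v\}\oplus\mathcal V_v$, and that $v^T\Gamma p=2v^TKp$ for $p\in\mathcal V_v$. So if $v$ is outside the kernel of the form, the functional $p\mapsto v^T\Gamma p$ is nonzero on $\mathcal V_v$. This settles dimension two.

In higher dimension, take $v$ also outside the subspace in (i). Such vectors are dense. By induction, a dense set of $p\in\mathcal V_v$ begin a chain of $\mathcal V_v$ after scaling and satisfy $v^T\Gamma p\ne0$. Placing the scaled $v$ in front gives a chain of $\mathcal V$.

(iii) We have $K\ne0$ by Lemma 1. Move $v_1$ slightly to a vector $v$ of the kind just used, move $v_2$ slightly into the corresponding dense subset of $\mathcal V_v$, and rescale. ∎

For a chain of $R^d$, the matrix $U=V^T\Gamma V$ is unit upper triangular with nonzero superdiagonal entries. Hence
$$N:=I-GH^{-1}=V(I-U^{-1})V^{-1}$$
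is nilpotent with a single Jordan block. Moreover,
$$T(v)=(1-\alpha(v))v+\alpha(v)Nv,\qquad \ker N^2=\operatorname{span}\{v_1,v_2\}.\tag{12}$$
The key fact is that this plane attracts all directions, however the steps vary.

**Lemma 3.** Let $N$ be nilpotent, let $\inf_k\alpha_k>0$, and let nonzero vectors $p^k$ satisfy $p^{k+1}=(1-\alpha_k)p^k+\alpha_kNp^k$. Then $\operatorname{dist}(p^k,\ker N^2)=o(\|p^k\|)$.

**Proof.** Let $j$ be the largest integer with $N^jp^0\ne0$. We may assume $j\ge2$. With $\pi_k(z)=\prod_{i<k}(1-\alpha_i+\alpha_iz)$, we have
$$p^k=\sum_{l=0}^j\frac{\pi_k^{(l)}(0)}{l!}N^lp^0.\tag{13}$$
The zeros $1-1/\alpha_i$ of $\pi_k$ lie in a fixed interval $[-L,L]$. By Rolle's theorem, so do the $k-l$ zeros $z_i$ of $\psi=\pi_k^{(l)}$. If $\psi(0)\ne0$, then
$$\frac{\psi'(0)^2-\psi(0)\psi''(0)}{\psi(0)^2}=\sum_i\frac1{z_i^2}\ge\frac{k-l}{L^2},$$
which is a quantitative form of Laguerre's inequality. Put $c_l=|\pi_k^{(l)}(0)|$. Whether or not $c_l=0$, we obtain
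$$\Big(\frac{k-l}{L^2}-1\Big)c_l^2\le c_{l+1}^2+c_{l+2}^2.$$
Downward induction gives $c_l=o(c_{j-1}+c_j)$ for $l\le j-2$ as $k\to\infty$. The vectors $N^lp^0$ in (13) are linearly independent, and the last two lie in $\ker N^2$. The assertion follows. ∎

The next lemma transfers a rate from the plane to the whole space, and from $T$ to the PDPCM.

**Lemma 4.** Let $\Pi$ be a subspace such that every orbit of $T$ starting in $\Pi$ has factor at most $\rho$. Suppose that nonzero vectors $p^k$ satisfy
$$p^{k+1}=T(p^k)+o(\|p^k\|),\qquad \operatorname{dist}(p^k,\Pi)=o(\|p^k\|).$$
Then $\{p^k\}$ has factor at most $\rho$.

**Proof.** Fix $\theta>\rho$. For each unit vector $v\in\Pi$ there is $j\ge1$ with $\|T^j(v)\|<\theta^j$. By continuity and compactness, $j$ can be taken at most some fixed $J$.

We claim that for every large $k$ there is $j\in\{1,\dots,J\}$ with $\|p^{k+j}\|\le\theta^j\|p^k\|$. Otherwise, along a subsequence of counterexamples, $p^k/\|p^k\|$ tends to a unit vector $v\in\Pi$. Then $p^{k+j}/\|p^k\|\to T^j(v)$ for each $j\le J$, which contradicts the choice of $J$.

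Applying the claim repeatedly gives $\|p^k\|=O(\theta^k)$ along indices with gaps at most $J$. The ratios $\|p^{k+1}\|/\|p^k\|$ are bounded, so this estimate holds for all $k$. ∎

For a pair $(v_1,v_2)$, define $\eta=v_1^T\Gamma v_2$ and the positive definite $2\times2$ matrix
$$\Sigma=(\sigma_{ij}),\qquad \sigma_{ij}=\gamma v_i^TSv_j.$$
These few numbers control the rate in all $d$ dimensions.

**Theorem 2.** Let $H$ come from a chain that begins with $(v_1,v_2)$.

(a) $\rho(H)\le\|I-\Sigma\|$.

(b) If $I-\Sigma$ is positive or negative definite, then $\rho(H)\le|1-\sigma_{11}|$.

(c) If $\sigma_{11}=1$ and $\eta\sigma_{12}<0$, then $\rho(H)=0$.

The same bounds hold for the factor of every orbit of $T$.

**Proof.** It suffices to bound the factors of the orbits in $\Pi=\operatorname{span}\{v_1,v_2\}$. Indeed, (12) and Lemmas 3 and 4 extend such a bound to all orbits of $T$. For a nonterminating run of the PDPCM, put $p^k=Ge^k$. Theorem 1 and (A3) give $q^k=p^k+o(\|p^k\|)$, and hence $p^{k+1}=T(p^k)+o(\|p^k\|)$. Lemma 4, applied to the subspace $R^d$, then bounds $\rho(H)$.

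In the coordinates $v=\xi v_1+\zeta v_2$,
$$T(\xi,\zeta)=\big((1-\alpha)\xi+\alpha\eta\zeta,\ (1-\alpha)\zeta\big),\qquad \alpha=\frac{\sigma_{11}\xi^2+2\sigma_{12}\xi\zeta+\sigma_{22}\zeta^2}{\xi^2+\zeta^2}.$$

(a) Take any $\varepsilon>\|I-\Sigma\|$. Then $|1-\alpha|\le\varepsilon$, so $\zeta_k=O(\varepsilon^k)$ and $\xi_k=O(k\varepsilon^k)$.

For (b) and (c), note that $T(v_1)=(1-\sigma_{11})v_1$. An orbit that reaches $\zeta=0$ therefore obeys the bound. On any other orbit $\alpha_k\ne1$, and $\tau_k=\xi_k/\zeta_k$ satisfies
$$\tau_{k+1}=\tau_k+\frac{\eta\alpha_k}{1-\alpha_k}.\tag{14}$$
If $|\tau_k|\to\infty$, the orbit aligns with $v_1$, and the ratio of successive norms tends to $|1-\sigma_{11}|$. It remains to prove this divergence.

(b) Here $1-\alpha_k$ has a fixed sign. The increments in (14) thus have a fixed sign and are bounded away from zero.

(c) With $\bar\tau=(1-\sigma_{22})/(2\sigma_{12})$, equation (14) becomes
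$$\tau_{k+1}-\bar\tau=(\tau_k-\bar\tau)\left(1-\frac{\eta}{2\sigma_{12}}\cdot\frac{\tau_k^2+2\sigma_{12}\tau_k+\sigma_{22}}{(\tau_k-\bar\tau)^2}\right).$$
The last fraction has a positive lower bound because $\Sigma$ is positive definite. Since $\eta\sigma_{12}<0$, the quantity $|\tau_k-\bar\tau|$ grows at least geometrically. ∎

## 4. Optimal convergence rate of the PDPCM

**Theorem 3.** Under (A1)-(A3) and (2), for every $\gamma\in(0,2)$,
$$\inf_{H\succ0}\rho(H)=\rho_*:=\max\{0,\ 1-\gamma,\ \gamma\kappa-1\}.$$

**Proof.** *Lower bound.* By (10) and the Cauchy-Schwarz inequality,
$$\|e^{k+1}\|_H\ge|1-\omega_k|\,\|e^k\|_H.$$
If $\gamma<1$, then $|1-\omega_k|\ge1-\gamma$. If $\gamma\kappa>1$, start at $w^0\ne w^*$ sufficiently close to $w^*$. The iterates stay close by (10), and $e^k=\Gamma q^k+o(\|q^k\|)$. Hence all $\omega_k>1$ and $\liminf\omega_k\ge\gamma\kappa$. In both cases $\rho(H)\ge\rho_*$.

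*Upper bound.* By Lemma 1(ii), the quotient $\gamma v^TSv/v^T\Gamma v$ has range $[\gamma\kappa,\gamma]$. Writing $\Phi[v]=v^T\Phi v$, we get
$$\rho_*=\min\{|\Phi[v]|:v^T\Gamma v=1\}.$$
For a pair, $1-\sigma_{ii}=\Phi[v_i]$. Fix $\varepsilon>0$. We shall find a pair with $\sigma_{12}=0$ that has one of the following properties:

(I) $\Phi[v_1]\Phi[v_2]>0$ and $|\Phi[v_1]|<\rho_*+\varepsilon$;

(II) $\Phi[v_1]=\Phi[v_2]=0$.

By Lemma 2(iii), arbitrarily close pairs begin chains. For a sufficiently close one, Theorem 2(b) in case (I), or Theorem 2(a) in case (II), gives $\rho(H)<\rho_*+\varepsilon$.

For $v\ne0$, the system
$$p^T\Gamma v=0,\qquad p^TSv=0\tag{15}$$
has a solution $p\ne0$ because $d\ge3$. Scaling $(v,p)$ gives a pair with $\sigma_{12}=0$. If $\rho_*>0$, then $\Phi$ is definite, and a minimizing $v$ yields (I). If $\Phi=0$, any $v$ yields (II).

Otherwise there is a line $v(\tau)=v+\tau v'$, with $v\ne0$ and $\Phi[v]=0$, on which $\Phi$ takes each of its nonzero signs at arbitrarily small $|\tau|$. If $\Phi$ is semidefinite, take $v\in\ker\Phi$ and $\Phi[v']\ne0$. If it is indefinite, take $v=a_++a_-$ and $v'=a_+$, where $\Phi[a_\pm]=\pm1$ and $a_+^T\Phi a_-=0$.

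Along this line, (15) has polynomial coefficients, so it has a nonzero polynomial solution $p(\tau)$. After division by a power of $\tau$, we have $p(0)\ne0$. If $\Phi[p(0)]=0$, then $\tau=0$ yields (II). If not, a small $\tau$ for which $\Phi[v(\tau)]$ has the sign of $\Phi[p(0)]$ yields (I). ∎

We next show that over-relaxation allows the value zero to be attained.

**Theorem 4.** Assume (A1)-(A3) and (2), and let $1<\gamma<\min\{2,1/\kappa\}$. If $m\ge2$, there is a symmetric positive definite $H$ such that
$$\lim_{k\to\infty}\|w^k-w^*\|^{1/k}=0\qquad\text{for every }w^0\in R^d.$$
If $m=1$, the same holds for all such $\gamma$ with at most one exception.

**Proof.** In this range $\Phi$ is indefinite. Thus $\mathcal C=\{v:\Phi[v]=0,\ \Phi v\ne0\}$ is a nonempty manifold of dimension $d-1\ge3$.

Suppose first that $\Phi v$ and $Kv$ are linearly independent at some point of $\mathcal C$. They are then independent on a nonempty open part of $\mathcal C$, which cannot lie in a two-dimensional subspace. By Lemma 2(i), we can choose $v_1$ in this part so that the skew form is nonzero on $\mathcal V_2=\{p:p^T\Gamma v_1=0\}$. Scale it so that $v_1^T\Gamma v_1=1$. Then $\sigma_{11}=1$.

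The vectors $\Phi v_1$ and $Kv_1$ are orthogonal to $v_1$, whereas $(\Gamma+\Gamma^T)v_1$ is not. These three vectors are therefore independent, and so are $\Gamma v_1$, $\Gamma^Tv_1$ and $Sv_1$. Consequently
$$\{p\in\mathcal V_2:\ v_1^T\Gamma p>0,\ v_1^TSp<0\}$$
is a nonempty open cone in $\mathcal V_2$. By Lemma 2(ii), it contains the first vector $v_2$ of a chain of $\mathcal V_2$. We obtain a chain of $R^d$ with $\eta\sigma_{12}<0$, and Theorem 2(c) applies.

Suppose now that $Kv$ is a multiple of $\Phi v$ for every $v\in\mathcal C$. Then
$$v\in\mathcal C,\quad p^T\Phi v=0\quad\Longrightarrow\quad p^TKv=0.\tag{16}$$
Take a basis in which the form $\Phi$ is diagonal with entries $1,-1,0$, and let $a_+,a_-,a_0$ denote arbitrary basis vectors of the three types.

Applying (16) to $v=a_+\pm a_-$ shows that $p^TKa_+=p^TKa_-=0$ for every basis vector $p$ other than these two. Applying it to $v=a_++a_-+a_0$ with $p\in\ker\Phi$ then gives $\ker\Phi\subseteq\ker K$. If there were two positive or two negative basis vectors, varying $a_+$ and $a_-$ would give $K=0$, contrary to Lemma 1(iii).

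Hence $\operatorname{rank}\Phi=2$. Lemma 1(iii) now forces $m=1$ and $\ker\Phi=\ker K\ne\{0\}$. This can happen for at most one $\gamma$, because $K$ does not depend on $\gamma$ and $S$ is nonsingular. ∎

For affine problems the interval cannot be enlarged, even by its endpoints.

**Theorem 5.** Assume (A1)-(A3) and (2), and let $F$ be affine and $\Omega$ polyhedral. If $\gamma\le1$ or $\gamma\kappa\ge1$, then $\rho(H)>0$ for every $H$. Consequently, for $m\ge2$ and $\gamma\in(0,2)$, some $H$ gives R-superlinear convergence from every starting point if and only if $1<\gamma<1/\kappa$.

**Proof.** By Theorem 3, only $\gamma=1$ and $\gamma\kappa=1$ remain. In both cases $\Phi$ is semidefinite. The map $q$ is piecewise affine [4, Chapter 4], so (A3) gives $q(w)=G(w-w^*)$ on an $H$-ball around $w^*$. This ball is invariant by (10). It therefore suffices to find an orbit of $T$ with positive factor.

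Since $G$ is not symmetric, $GH^{-1}$ is not scalar. It thus has an invariant plane $\Pi$ on which it is not scalar. If $T$ has no zero in $\Pi\setminus\{0\}$, then $\|T(v)\|/\|v\|$ has a positive lower bound there, and we are done.

Any zero $v\ne0$ of $T$ satisfies $\Gamma v=\alpha(v)H^{-1}v$. This gives $\Phi[v]=0$, and hence $\Phi v=0$. Let $v_1\in\Pi$ be such a zero, and scale $H$ so that $\alpha(v_1)=1$. Normalize $v_1$ and extend it to an $H^{-1}$-orthonormal basis $v_1,v_2$ of $\Pi$. In this basis,
$$(GH^{-1})^{-1}|_\Pi=(v_i^T\Gamma v_j)=\begin{pmatrix}1&\eta\\0&\delta\end{pmatrix},\qquad (\gamma v_i^TSv_j)=\begin{pmatrix}1&\eta/2\\ \eta/2&\sigma\end{pmatrix},$$
where $\delta>0$ and $\eta^2<4\sigma$.

If $\delta=1$, then $\eta\ne0$, and (11) gives
$$T(\xi,\zeta)=\frac{\zeta^2}{\xi^2+\zeta^2}\begin{pmatrix}1-\sigma+\eta^2&\eta\sigma\\-\eta&1-\sigma\end{pmatrix}\begin{pmatrix}\xi\\ \zeta\end{pmatrix}.$$
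If $\delta\ne1$, there is a second eigenvector in $\Pi$, and $T$ multiplies it by a scalar. We are done unless that scalar is zero. In that case $\Phi$ vanishes on $\Pi$, so $\sigma=\delta$ and
$$T(\xi,\zeta)=\frac{\zeta((\delta-1)\xi-\eta\zeta)}{\delta(\xi^2+\zeta^2)}\begin{pmatrix}-\eta&-\delta\\1&0\end{pmatrix}\begin{pmatrix}\xi\\ \zeta\end{pmatrix}.$$

In either formula the matrix has nonreal eigenvalues, because $\eta^2<4\sigma$. In a suitable Euclidean norm $|\cdot|$ on $\Pi$, it is a multiple of a rotation through some angle $\vartheta$. Let $v_\varphi$ be the unit vector at angle $\varphi$, and put $\chi(\varphi)=\log|T(v_\varphi)|$. This function is $\pi$-periodic and bounded above. It has finitely many singularities in a period, all logarithmic, so it is integrable. Since $\log|T^k(v_\varphi)|=\sum_{j<k}\chi(\varphi+j\vartheta)$, the reverse Fatou lemma gives
$$\int_0^\pi\limsup_{k\to\infty}\frac1k\log|T^k(v_\varphi)|\,d\varphi\ \ge\ \int_0^\pi\chi(\varphi)\,d\varphi>-\infty.$$
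So some orbit has positive factor. ∎

**Example.** Minimize $\frac12(x^2+y^2+z^2)$ over real $x,y,z$ subject to $x+y+z=0$. Take $r=s=t=1$, $\beta=1/2$ and $\gamma=5/3$. Formula (9) gives $\Gamma$, and we choose $V_0$ as follows:
$$6\Gamma=\begin{pmatrix}10&-2&-2&-1\\-2&10&-2&-1\\-2&-2&10&-1\\-2&-2&-2&5\end{pmatrix},\qquad V_0=\begin{pmatrix}1&0&1&1\\0&-1&2&1\\0&0&0&3\\0&1&3&1\end{pmatrix}.$$
Then $6V_0^T\Gamma V_0$ is upper triangular, with diagonal $(10,18,60,72)$ and superdiagonal $(1,-6,-12)$. So the columns $p_i$ of $V_0$ form a chain after scaling. Also,
$$\gamma p_1^TSp_1=p_1^T\Gamma p_1=\tfrac53,\qquad p_1^T\Gamma p_2=\tfrac16,\qquad p_1^TSp_2=-\tfrac14.$$
By Theorem 2(c), the PDPCM converges R-superlinearly from every starting point with
$$H=60\sum_i\frac{p_ip_i^T}{p_i^T\Gamma p_i}=\begin{pmatrix}47&17&15&23\\17&49&15&21\\15&15&45&15\\23&21&15&79\end{pmatrix}.$$

**Remark 2.** Constant steps in the usual range cannot in general match these rates. For a constant step $\alpha$, the standard convergence condition [9] is $P+P^T\succ\alpha P^TH^{-1}P$, that is, $\alpha H^{-1}\prec2S$. Since $G+G^T\succ0$, the spectral radius of $I-\alpha H^{-1}G$ is then at least
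$$1-\frac{\alpha\operatorname{tr}(H^{-1}G)}d\ \ge\ 1-\frac{2\operatorname{tr}(SG)}d.$$
Take the setting of (9) with $m\ge2$ and $F'+F'^T\ne0$, and replace $(r,s,t,\beta)$ by $(\nu r,\nu s,\nu t,\beta/\nu)$. As $\nu\to\infty$, we have $S=O(1/\nu)$, $G\to Q'(w^*)$ and $\kappa\to0$. Every such constant-step method then has spectral radius at least $1-O(1/\nu)$, whatever $H$ is. In contrast, for large $\nu$, Theorem 4 applies to every $\gamma\in(1,2)$.

**Remark 3.** Nearly optimal factors survive perturbation. Suppose that all orbits of $T$ have factor less than $\theta$. As in Lemma 4, there is $J$ such that $\min_{1\le j\le J}\theta^{-j}\|T^j(v)\|<1$ on the unit sphere. This inequality persists under small changes of $H$ and $G$, and the proof of Lemma 4 then gives $\rho(H)\le\theta$. Hence the matrices with $\rho(H)<\rho_*+\varepsilon$ contain a nonempty open set.

The construction also applies to linear systems.

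**Corollary 1.** Let $G$ be any real matrix of order at least three with $G+G^T\succ0$, and let $\varepsilon>0$. There is a symmetric positive definite $H$ such that the minimal residual iteration
$$p^{k+1}=p^k-\alpha_kGH^{-1}p^k,$$
with $\alpha_k$ minimizing $\|p^{k+1}\|_{H^{-1}}$, has factor less than $\varepsilon$ for every initial residual $p^0$.

**Proof.** If $G$ is symmetric, take $H=G$. Otherwise $K\ne0$, and $v^k=GH^{-1}p^k$ is an orbit of (11) with $\gamma S=\frac12(\Gamma+\Gamma^T)$, so that $\Phi=0$. The upper bound for orbits of $T$ in the proof of Theorem 3 uses only $d\ge3$, $K\ne0$, and the positive definiteness of $S$ and $\Gamma+\Gamma^T$. Case (II) gives the result. ∎

## 5. Conclusions

At a unique regular solution, the correction matrix can bring the asymptotic factor of the PDPCM arbitrarily close to $\max\{0,1-\gamma,\gamma\kappa-1\}$, and no lower. For $1<\gamma<\min\{2,1/\kappa\}$, apart from at most one value when $m=1$, a fixed symmetric matrix gives R-superlinear convergence from every starting point. The method itself is unchanged, so its global guarantees remain valid.

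These results identify the limit of metric selection and do not supply a practical rule. The matrices are generally dense and use the derivative at the solution. We have not bounded their condition numbers or the number of iterations before the asymptotic regime begins. The corresponding optimum over block diagonal $H$ is not determined here.
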